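# A short proof that Gini-stable Lorenz curves are ordered and have generalised Pareto limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gini-stable process lengthens an ordered normalised vector by affine steps that keep its Gini index at a given level $G\in(0,1)$. Bertoli-Barsotti, Gagolewski, Siudem, and Żogała-Siudem showed that the resulting Lorenz curves are ordered in $G$ and in the length $N$. They also showed that the limits as $N\to\infty$ are exactly the Lorenz curves of the generalised Pareto distributions with location zero and finite mean.

We give a short, self-contained proof that uses no special functions and does not require solving the recurrence. Its main tool is a linear identity: the mean of the $i$ largest components exceeds the overall mean by $G/(1-G)$ times the next component. The argument also bounds the uniform distance to the limit by $N^{-\min\{1,(1-G)/G\}}$, which is the exact order for each fixed $G$.

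## 1. Introduction

In informetrics and economics, the output of $N$ sources is often summarised by the ordered vector of their shares, and its concentration by the Lorenz curve and the Gini index. The *Gini-stable process* (Bertoli-Barsotti, 2023, Bertoli-Barsotti et al., 2024a) adds one source at a time while holding this index at a level $G\in(0,1)$. Up to scaling and a change of parameter, it is the citation model of Siudem et al. (2020).

The main result of Bertoli-Barsotti et al. (2024a; Propositions 1–3, Eq. (8), and Section 4.2 there) makes three assertions about the Lorenz curves $L^{(N,G)}$ of this process. First, for $N\ge2$ and $0<u<1$, the value $L^{(N,G)}(u)$ is strictly decreasing in $G$. Second, it is nonincreasing in $N$. Third, as $N\to\infty$, the curves tend to an explicit family $L^{(\infty,G)}$, also ordered by $G$, whose members are precisely the Lorenz curves of the generalised Pareto distributions (GPD; Pickands, 1975) with location zero and finite mean.

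The original argument, which is the only complete one known to us, begins by solving the recurrence in terms of gamma functions, or harmonic numbers when $G=1/2$. The first assertion then takes two differentiations in $G$ and the monotonicity of the trigamma function. The second takes further gamma function identities, and the third the asymptotics of gamma ratios.

In this paper, we prove all three assertions directly from the recurrence. The first is an immediate induction. The other two follow from a linear identity that each step of the process preserves (Lemma 1). It is a finite counterpart of the classical linearity of the mean excess function of the GPD (Revankar et al., 1974, Hall & Wellner, 1981); see Balakrishnan et al. (2010) for the link between that function and concentration curves. Our proofs rely on none of the cited results.

Section 2 fixes the notation. Section 3 presents the identity and the two orderings, and Section 4 treats the limit. The proofs are collected in Appendix A.

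## 2. Preliminaries

### 2.1. Lorenz and Leimkuhler curves

Consider a vector $\boldsymbol p=(p_1,\dots,p_N)$ with $p_1\ge\dots\ge p_N>0$ and $\sum_i p_i=1$. We write $\Sigma_i^p=p_1+\dots+p_i$, and put $\Sigma_0^p=0$ and $p_{N+1}=0$. The *Leimkuhler curve* of $\boldsymbol p$ is the polygon with vertices $(i/N,\Sigma_i^p)$:

$$K^p(u)=\Sigma_i^p+(Nu-i)\,p_{i+1},\qquad i\le Nu\le i+1,\quad i=0,\dots,N-1. \tag{1}$$

Its slopes are nonincreasing, so it is concave. In particular, $\Sigma_i^p\ge i/N$.

The *Lorenz curve* is $L^p(u)=1-K^p(1-u)$. Thus, the *Lorenz order* $\boldsymbol p\le_L\boldsymbol q$, defined by $L^p\ge L^q$, is equivalent to $K^p\le K^q$.

For a distribution on $[0,\infty)$ with CDF $F$ and mean $m\in(0,\infty)$, the corresponding definitions are (Gastwirth, 1971):

$$K^F(u)=\frac1m\int_0^uF^{-1}(1-t)\,dt,\qquad L^F(u)=1-K^F(1-u). \tag{2}$$

### 2.2. Gini index

For $N\ge2$, the Gini index of $\boldsymbol p$ is:

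$$\mathcal G(\boldsymbol p)=\frac{S(\boldsymbol p)}{N-1},\qquad\text{where } S(\boldsymbol p)=\sum_{1\le i<j\le N}(p_i-p_j).$$

Equivalently, it is $\frac{2N}{N-1}\int_0^1(K^p(u)-u)\,du$. For $G\in(0,1)$, we write throughout:

$$c=\frac{1-G}{G}.$$

The map $G\mapsto c$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$.

## 3. The Gini-stable process and its Lorenz curves

### 3.1. The affine step

Start from $\boldsymbol p^{(1,G)}=(1)$, as in Bertoli-Barsotti et al. (2024b). One step turns $\boldsymbol p=\boldsymbol p^{(N,G)}$ into the vector $\boldsymbol q=\boldsymbol p^{(N+1,G)}$ given by:

$$q_i=a+bp_i,\qquad i=1,\dots,N+1, \tag{3}$$

where $0<b<1$, and $(N+1)a=1-b$ by normalisation.

Appending a zero to $\boldsymbol p$ increases $S$ by 1, and the affine map then multiplies it by $b$. Hence, given $S(\boldsymbol p)=(N-1)G$, we have $\mathcal G(\boldsymbol q)=G$ if and only if $b\,((N-1)G+1)=NG$, that is:

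$$b=\frac{N}{N+c},\qquad a=\frac{c}{(N+1)(N+c)}. \tag{4}$$

The first step gives $\boldsymbol p^{(2,G)}=\left(\frac{1+G}2,\frac{1-G}2\right)$, so this is the process of Bertoli-Barsotti et al. (2024a, Eq. (4)). We denote the cumulative sums and the two curves of $\boldsymbol p^{(N,G)}$ by $\Sigma_i^{(N,G)}$, $K^{(N,G)}$, and $L^{(N,G)}$.

### 3.2. A linear identity for the cumulative sums

**Lemma 1.** *Let $N\ge1$, $G\in(0,1)$, and $\boldsymbol p=\boldsymbol p^{(N,G)}$. Then:*

$$\Sigma_i^p=i\left(\frac1N+\frac{p_{i+1}}c\right),\qquad i=0,1,\dots,N. \tag{5}$$

**Proof.** See Appendix A.1. □

**Example 1.** For $G=1/3$, we have $c=2$ and $15\,\boldsymbol p^{(5,G)}=(5,4,3,2,1)$. The running means are $5,\,4.5,\,4,\,3.5,\,3$. Each equals the overall mean, 3, plus half of the next component.

**Remark 1.** We shall not need the closed form of the process, but it follows quickly. Put $x_i=Np_i/c$, so that $x_{N+1}=0$. Subtracting consecutive instances of Eq. (5) gives $(i-1+c)x_i=1+ix_{i+1}$ for $i=1,\dots,N$. If $c=1$, this says that $x_i=x_{i+1}+1/i$. Otherwise, $y_i=1+(1-c)x_i$ satisfies $(i-1+c)y_i=iy_{i+1}$. Therefore:

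$$x_i=\begin{cases}\dfrac1{1-c}\left(\displaystyle\prod_{j=i}^N\frac{j}{j-1+c}-1\right),&G\ne\frac12,\\[3mm] \displaystyle\sum_{j=i}^N\frac1j,&G=\frac12.\end{cases}$$

The relations $p_i=cx_i/N$, $\Sigma_i^p=i(1+x_{i+1})/N$, and $L^p(i/N)=1-\Sigma^p_{N-i}$ are now Eqs. (5)–(7) of Bertoli-Barsotti et al. (2024a), where the product is written as a ratio of gamma functions.

### 3.3. Lorenz ordering with respect to the Gini index

At a fixed length, a larger Gini index gives a lower Lorenz curve.

**Proposition 1.** *If $N\ge2$ and $0<G_1<G_2<1$, then $L^{(N,G_1)}>L^{(N,G_2)}$ on $(0,1)$.*

**Proof.** See Appendix A.2. □

### 3.4. Lorenz ordering with respect to the length

At a fixed Gini index, each polygon is inscribed in the next one. This observation is due to Bertoli-Barsotti et al. (2024a, Appendix A.3, part (b)), who verify it from the closed form. With Lemma 1, it takes one line, and it implies the following.

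**Proposition 2.** *If $G\in(0,1)$ and $1\le N_1<N_2$, then $L^{(N_1,G)}\ge L^{(N_2,G)}$ on $[0,1]$.*

**Proof.** See Appendix A.3. □

## 4. The limit as $N\to\infty$

### 4.1. The limiting curves

By Lemma 1, the polygon $K^{(N,G)}$ satisfies $K(u)=u+uK'(u)/c$ at every vertex $u<1$, with $K'$ read as the right derivative. We will compare it with a curve that satisfies this equation on all of $(0,1)$.

Let $I(u)=\int_u^1t^{c-2}\,dt$ for $0<u\le1$. For any real $c$, direct integration and an exchange of the order of integration give, respectively:

$$1+(1-c)I(u)=u^{c-1},\qquad\int_0^1I(u)\,du=\int_0^1t^{c-1}\,dt. \tag{6}$$

For $c=(1-G)/G$, define $K^{(\infty,G)}(u)=u+uI(u)$. By the first identity in Eq. (6):

$$\frac{d}{du}K^{(\infty,G)}(u)=1+I(u)-u^{c-1}=cI(u). \tag{7}$$

By the second, this derivative has integral 1 over $(0,1)$. As $K^{(\infty,G)}(1)=1$, setting $K^{(\infty,G)}(0)=0$ makes the curve continuous on $[0,1]$.

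Put $L^{(\infty,G)}(u)=1-K^{(\infty,G)}(1-u)$. Explicitly, for $0\le u<1$:

$$\begin{aligned}L^{(\infty,G)}(u)&=u-(1-u)\int_{1-u}^1t^{1/G-3}\,dt\\[1mm]&=\begin{cases}u+\frac{G}{2G-1}\left(1-u-(1-u)^{1/G-1}\right),&G\ne\frac12,\\[1mm] u+(1-u)\log(1-u),&G=\frac12.\end{cases}\end{aligned} \tag{8}$$

**Proposition 3.** *The curves $L^{(\infty,G)}$ have the following properties.*

(i) *If $0<G_1<G_2<1$, then $L^{(\infty,G_1)}>L^{(\infty,G_2)}$ on $(0,1)$.*

(ii) *For all $G\in(0,1)$, $N\ge1$, and $u\in[0,1]$:*

$$0\le L^{(N,G)}(u)-L^{(\infty,G)}(u)\le N^{-\min\{1,c\}}.$$

*In particular, for each $G\in(0,1)$, $L^{(N,G)}\to L^{(\infty,G)}$ uniformly on $[0,1]$.*

**Proof.** For $0<t<1$, the integrand in Eq. (8) is strictly increasing in $G$, which gives (i). For (ii), see Appendix A.4. □

**Remark 2.** For fixed $G$, the order of the bound is exact. Let $D=K^{(\infty,G)}-K^{(N,G)}$. We have $\int_0^1uI(u)\,du=\frac12\int_0^1t^c\,dt=G/2$, so the limiting curve has Gini index $G$. The area formula of Section 2.2 then gives $\max D\ge\int_0^1D=G/(2N)$. Moreover, $K^{(N,G)}$ is linear on $[0,1/N]$ and $D(1/N)\ge0$, so:

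$$D\left(\tfrac1{2N}\right)\ge K^{(\infty,G)}\left(\tfrac1{2N}\right)-\tfrac12K^{(\infty,G)}\left(\tfrac1N\right)=\tfrac12I\left(\tfrac12\right)N^{-c}.$$

### 4.2. Identification with the generalised Pareto family

The GPD with location zero, shape $\xi\in\mathbb R$, and scale $\lambda>0$ has the CDF:

$$F(x)=1-\left(1+\frac{\xi x}{\lambda}\right)^{-1/\xi},\qquad x\ge0,\quad 1+\frac{\xi x}{\lambda}>0, \tag{9}$$

understood as $1-e^{-x/\lambda}$ when $\xi=0$.

**Proposition 4.** *The distribution (9) has a finite mean if and only if $\xi<1$. In that case, its Lorenz curve is $L^{(\infty,G)}$ with $G=1/(2-\xi)$. Conversely, for $G\in(0,1)$ and $m>0$, exactly one distribution on $[0,\infty)$ has mean $m$ and Lorenz curve $L^{(\infty,G)}$, namely (9) with $\xi=2-1/G$ and $\lambda=m(1-G)/G$.*

**Proof.** See Appendix A.5. □

The cases $G<1/2$, $G=1/2$, and $G>1/2$ correspond to $\xi<0$, $\xi=0$, and $0<\xi<1$. These are the scaled beta, exponential, and Pareto Type II distributions, respectively.

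## 5. Conclusion

Propositions 1–4 recover the ordering, convergence, and characterisation results of Bertoli-Barsotti et al. (2024a) for all $G\in(0,1)$, and add a uniform error bound. Their proofs need no separate treatment of $G=1/2$, which is special only when closed forms are written out. They also explain why the GPD appears: every finite polygon already satisfies, at its vertices, the differential equation of the GPD's Leimkuhler curve.

Another link with Pareto distributions was found by Siudem et al. (2022). For parameters corresponding to $G>1/2$, they compared gamma function formulae to show that the rescaled components are expected order statistics of a Pareto Type II sample. In that range, the limit can therefore also be reached through the convergence theorem of Hoeffding (1953); see Lando & Tedesco (2026) for a recent study of such vectors. The present proof needs neither this identification nor Hoeffding's theorem.

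It would be interesting to know whether affine processes that preserve other inequality indices admit an identity like Eq. (5).

## Appendix A. Proofs

In Appendices A.1–A.3, we write $\boldsymbol p=\boldsymbol p^{(N,G)}$ and $\boldsymbol q=\boldsymbol p^{(N+1,G)}$, with $a$ and $b$ as in Eq. (4). Summing Eq. (3) gives:

$$\Sigma_i^q=ia+b\,\Sigma_i^p,\qquad i=0,\dots,N. \tag{10}$$

### A.1. Proof of Lemma 1

For any length, Eq. (5) is trivial at $i=0$ and at the last index. This settles $N=1$. Assume that it holds for $\boldsymbol p$. We have $a+\frac bN=\frac1{N+1}+\frac ac$, because both sides equal $\frac{N+1+c}{(N+1)(N+c)}$. Hence, for $i\le N$, Eq. (10) gives:

$$\Sigma_i^q=i\left(a+\frac bN+\frac{bp_{i+1}}c\right)=i\left(\frac1{N+1}+\frac{q_{i+1}}c\right),$$

which is Eq. (5) for $\boldsymbol q$. □

### A.2. Proof of Proposition 1

By linear interpolation, it suffices to show that $\Sigma_i^{(N,G)}$ is strictly increasing in $G$ whenever $0<i<N$. We use induction on $N$, the case $N=1$ being vacuous. For $1\le i\le N$, Eq. (10) reads:

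$$\Sigma_i^q=\frac i{N+1}+b\left(\Sigma_i^p-\frac i{N+1}\right).$$

The bracket is positive, since $\Sigma_i^p\ge i/N$. It is increasing in $G$ for $i<N$ by the induction hypothesis, and constant for $i=N$. The factor $b=N/(N+c)$ is positive and strictly increasing in $G$. Thus, $\Sigma_i^q$ is strictly increasing in $G$. □

### A.3. Proof of Proposition 2

Let $0\le i\le N$. Since $(N+1)\frac iN=i+\frac iN$ lies in $[i,i+1]$, Eq. (1) gives $K^q(i/N)=\Sigma_i^q+\frac iNq_{i+1}$. Substitute Eqs. (3) and (10), and use $(N+1)a=1-b$ and $b/N=(1-b)/c$. By Lemma 1:

$$K^q\left(\frac iN\right)=b\,\Sigma_i^p+(1-b)\,i\left(\frac1N+\frac{p_{i+1}}c\right)=\Sigma_i^p.$$

The edges of $K^p$ are therefore chords of the concave function $K^q$, so $K^p\le K^q$. Iterating from $N_1$ to $N_2$ completes the proof. □

### A.4. Proof of Proposition 3(ii)

We examine the error at its extrema, as in the usual maximum principle for differential equations (e.g., Protter & Weinberger, 1967). The function $D=K^{(\infty,G)}-K^{(N,G)}$ is continuous on $[0,1]$ and vanishes at both ends. We must show that $0\le D\le N^{-\min\{1,c\}}$.

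For $0<u<1$, let $v=\lfloor Nu\rfloor/N$ and $w=u-v+v/c\ge0$, and let $s$ be the right slope of $K^{(N,G)}$ at $u$. Eqs. (1) and (5) give $K^{(N,G)}(u)=v+ws$. Eq. (7) gives $s=cI(u)-D'_+(u)$, where $D'_+$ is the right derivative. Hence, using Eq. (6):

$$\begin{aligned}D(u)&=u+uI(u)-v-cwI(u)+wD'_+(u)\\&=(u-v)\bigl(1+(1-c)I(u)\bigr)+wD'_+(u)\\&=(u-v)\,u^{c-1}+wD'_+(u).\end{aligned}$$

The term $(u-v)u^{c-1}$ lies in $[0,N^{-\min\{1,c\}}]$. For $c\ge1$, this holds because $0\le u-v\le1/N$. For $c<1$, it holds because $0\le u-v\le\min\{1/N,u\}\le N^{-c}u^{1-c}$.

At an interior minimum of $D$, we have $D'_+(u)\ge0$, and so $D(u)\ge0$. At an interior maximum, we have $D'_+(u)\le0$, and so $D(u)\le N^{-\min\{1,c\}}$. As $D(0)=D(1)=0$, both bounds hold on $[0,1]$. □

### A.5. Proof of Proposition 4

Put $c=1-\xi$, for the moment of either sign. Solving $1-F(x)=u$ in Eq. (9) gives:

$$F^{-1}(1-u)=\lambda\int_u^1t^{-\xi-1}\,dt=\lambda I(u),\qquad0<u<1.$$

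By Eq. (6), the mean is $m=\lambda\int_0^1t^{c-1}\,dt$. It is finite exactly when $c>0$, and then $m=\lambda/c$. In that case, Eqs. (2) and (7) give:

$$K^F(u)=\int_0^ucI(t)\,dt=K^{(\infty,G)}(u),\qquad G=\frac1{1+c}=\frac1{2-\xi}.$$

Every pair $(G,m)$ arises in this way, from $\xi=2-1/G$ and $\lambda=mc$. Finally, by Eq. (2), the mean and the Lorenz curve determine the quantile function almost everywhere, and hence determine the distribution. □
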